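\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Capacity of Clustered Distributed Storage:\\ A Short Proof by Counting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the capacity formula of Sohn, Choi, Yoon and Moon for clustered distributed storage. In their model the clusters have equal size, and a failed node is regenerated from all surviving nodes, with a download of $\beta_I$ from each node of its own cluster and $\beta_c\leq\beta_I$ from each other node. Earlier derivations express the min-cut in terms of a sequence of failures, and then optimize both the order and the selection of the failed nodes. Here the cut is examined two storage locations at a time. Unless it contains a storage edge at one of the two, it must contain a repair edge between them whenever the data collector contacts either one. This statement does not involve the order of failures, and the capacity follows from it by counting pairs. The proof is self-contained and covers the whole parameter range of the original theorem.
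\end{abstract}

\section{Introduction}

Data centers keep files on large numbers of unreliable devices, and rebuilding the content of a failed device consumes network bandwidth. Dimakis \emph{et al.} \cite{dimakis} determined how much data a homogeneous distributed storage system (DSS) can hold for a given node size and repair bandwidth, by computing min-cuts of information flow graphs.

In practice the devices are grouped into racks, and traffic between racks is more expensive than traffic inside a rack. Sohn, Choi, Yoon and Moon \cite{sohn} modeled this by the \textit{clustered DSS}, in which $n$ nodes form clusters of equal size and all $n-1$ surviving nodes help in each repair. A helper sends $\beta_I$ inside its cluster and $\beta_c$ across clusters. Their main theorem gives the capacity in closed form for $\beta_I\geq\beta_c$. The obstacle, absent from the homogeneous case, is that the min-cut depends on which nodes fail and on the order in which they do so.

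\hspace*{6pt}\textit{Main Contributions:} This paper proves the main theorem of \cite{sohn}, under the same assumptions, without comparing failure orders. The key step (Lemma~\ref{lem:pair}) looks at only two storage locations and finds a repair edge between them in the cut. The failure history affects the direction of this edge, but not its capacity. Every cut is therefore bounded below by a storage term plus a weighted number of unordered pairs, and one elementary count (Lemma~\ref{lem:count}) turns this bound into the closed form. No external result is used.

\hspace*{6pt}\textit{Related works:} The derivation in \cite{sohn} has three stages. It finds the min-cut for a given selection and ordering of nodes, shows through running sums that a ``vertical'' ordering is the worst one for each selection, and shows that a ``horizontal'' selection is the worst one under that ordering. These stages are sketched in \cite{sohn}, and a formal proof of the theorem appears in the journal version \cite{sohnjournal}. Wang, Wang and Luo \cite{wang} gave another proof, which also allows fewer cross-cluster helpers, a setting not treated here; see also \cite{wangshum}. Their proof keeps the three stages, and handles the second by comparing partial sums of sorted weights. The present proof needs neither the min-cut expression for a general ordering nor the two optimality statements. Capacity formulas for general heterogeneous systems \cite{ernvall} are minima over failure sequences, and leave this optimization to be done.

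Several ingredients below come from earlier work. The failure pattern which attains the capacity is that of \cite{sohn}, and the sequence $h_t$ appears in \cite{sohnjournal}. Examining the oldest node behind a cut goes back to \cite{dimakis}; we apply this device to each pair of locations separately. Counting all helper edges and intra-cluster helper edges separately, the latter through the rank of a node in its cluster, is done in \cite{wang}. Pairs of nodes index the symbols of the repair-by-transfer codes of \cite{rashmi} and of their clustered version \cite{sohncodes}, whose analysis uses majorization. The case $A=\emptyset$ of Lemma~\ref{lem:count} is the count behind the latter codes, which operate at the minimum-bandwidth point. Lemma~\ref{lem:pair} is what makes a count of pairs apply to every failure history and every node size.

\hspace*{6pt}\textit{Organization:} Sections II and III fix the terminology and the model. The entire proof is in Section IV. Section V discusses the role of the assumptions on the bandwidths, and Section VI concludes.

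\section{Background}

\subsection{Distributed Storage System}

A file is encoded onto $n$ \textit{initial nodes}, each of size $\alpha\geq 0$. Nodes fail one at a time. Each failed node is replaced by a \textit{newcomer}, which downloads data from surviving \textit{helper} nodes. A data collector must be able to recover the file from any $k$ current nodes, where $1\leq k\leq n$.

We distinguish a node from the location which it occupies, called its \textit{slot}. There are $n$ slots, and a newcomer takes over the slot of the node which it replaces. Thus one slot may hold many nodes over time. The initial nodes have the same age, and every helper is strictly older than the newcomer which it helps.

\subsection{Information Flow Graph}

A finite sequence of failures, followed by a choice of $k$ current nodes, determines an information flow graph \cite{dimakis}. Its vertices are a source $\mathrm{S}$, a data collector $\mathrm{DC}$, and two vertices $z_{in},z_{out}$ for every node $z$, past or present. Its edges are:
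\begin{itemize}
\item a \textit{storage edge} $z_{in}\to z_{out}$ of capacity $\alpha$ for every node $z$;
\item a \textit{repair edge} $z'_{out}\to z_{in}$ for every helper $z'$ of a newcomer $z$, whose capacity is the amount downloaded (possibly zero);
\item edges of infinite capacity, $\mathrm{S}\to z_{in}$ for every initial node $z$ and $z_{out}\to\mathrm{DC}$ for every chosen node $z$.
\end{itemize}
The $k$ chosen nodes, and their slots, are said to be \textit{contacted}. A \textit{cut} is a set $C$ of edges which meets every directed path from $\mathrm{S}$ to $\mathrm{DC}$. Its \textit{value} $\val(C)$ is the total capacity of its edges.

\section{System Model}

\subsection{Clustered Distributed Storage System}

We use the model of \cite{sohn}. The slots are divided into $L$ clusters of size $n_I=n/L$. A newcomer in slot $v$ downloads $\beta(u,v)$ from the current node of every slot $u\neq v$, where
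\begin{equation*}
\beta(u,v)=\begin{cases}
\beta_I, & u,v \text{ in the same cluster},\\
\beta_c, & \text{otherwise},
\end{cases}
\end{equation*}
and $\beta_I\geq\beta_c\geq0$. The intra-cluster and cross-cluster repair bandwidths are $\gamma_I=(n_I-1)\beta_I$ and $\gamma_c=(n-n_I)\beta_c$.

\subsection{Problem Formulation}

As in \cite{sohn}, the \textit{capacity} $\mathcal{C}(\alpha,\gamma_I,\gamma_c)$ is defined as the smallest value of a cut in any information flow graph of the system. Network coding \cite{ahlswede,dimakis} gives this number its meaning as the largest file size which can be stored reliably. To evaluate it, we bound every cut of every graph from below, and exhibit one cut which meets the bound.

\section{Capacity of Clustered DSS}

\subsection{Columns, Weights and Pairs}

Arrange the slots in an $L\times n_I$ array whose rows are the clusters, and number them $1,\dots,n$ row by row. Slot $v$ then lies in the column $\col(v)\in\{1,\dots,n_I\}$ which is congruent to $v$ modulo $n_I$.

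\begin{definition}\label{def:weights}
List the slots $1,\dots,k$ as $v_1,\dots,v_k$ in nondecreasing order of column, and put $h_t=\col(v_t)$. The $t^{th}$ weight is
\begin{equation}\label{eq:weight}
\omega_t=(n-t)\beta_c+(n_I-h_t)(\beta_I-\beta_c).
\end{equation}
\end{definition}

In words, $\omega_t$ is the total capacity of $n-t$ repair edges of which $n_I-h_t$ are intra-cluster. For $n=15$, $k=8$, $L=3$, the first $k$ slots lie in columns $1,2,3,4,5,1,2,3$, so that $(h_t)=(1,1,2,2,3,3,4,5)$.

\begin{definition}
For disjoint sets $A,B$ of slots, $P(A,B)$ is the set of unordered pairs of distinct slots which have no member in $A$ and at least one member in $B$.
\end{definition}

\subsection{Two Lemmas on Pairs of Slots}

The first lemma finds an edge of the cut for each suitable pair.

\begin{lemma}\label{lem:pair}
Let $C$ be a cut of finite value in an information flow graph, and let $u,v$ be distinct slots, at least one of them contacted. If $C$ contains no storage edge of a node in slot $u$ or $v$, then $C$ contains a repair edge between these two slots, in one direction or the other.
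\end{lemma}

\begin{proof}
Call a vertex \textit{reachable} if a directed path avoiding $C$ leads to it from $\mathrm{S}$. Since $C$ has no edge of infinite capacity, the input vertices of initial nodes are reachable, and the output vertices of contacted nodes are not.

We may therefore choose, among all nodes which ever occupy $u$ or $v$, an oldest node $z$ with $z_{out}$ unreachable. Its storage edge is not in $C$, so $z_{in}$ is unreachable too, and $z$ is a newcomer. Let $z'$ be its helper in the other of the two slots. Since $z'$ is older than $z$, the vertex $z'_{out}$ is reachable. Hence the edge $z'_{out}\to z_{in}$ is in $C$.
\end{proof}

The second lemma counts the pairs. It does not involve flow graphs.

\begin{lemma}\label{lem:count}
Let $A,B$ be disjoint sets of slots with $|A|=p$ and $|B|=k-p$. If $\beta_I\geq\beta_c$, then
\begin{equation*}
\sum_{\{u,v\}\in P(A,B)}\beta(u,v)\;\geq\;\sum_{t=p+1}^{k}\omega_t .
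\end{equation*}
\end{lemma}

\begin{proof}
Delete the slots of $A$ and then those of $B$, one by one in any order, and count each pair of $P(A,B)$ when it first loses a member. The $t^{th}$ deletion leaves $n-t$ slots. If $v$ is the $r(v)^{th}$ slot deleted from its cluster, it leaves $n_I-r(v)$ slots in that cluster. So the left side equals
\begin{equation*}
\beta_c\sum_{t=p+1}^{k}(n-t)+(\beta_I-\beta_c)\sum_{v\in B}\bigl(n_I-r(v)\bigr),
\end{equation*}
and by (\ref{eq:weight}) it suffices to show that
\begin{equation}\label{eq:ranks}
\sum_{v\in B}r(v)\leq h_{p+1}+\dots+h_k .
\end{equation}

Let $s_l$ be the number of slots deleted from cluster $l$, and split $1,\dots,k$ into consecutive intervals of lengths $s_1,\dots,s_L$. Since $s_l\leq n_I$, the members of the $l^{th}$ interval lie in distinct columns, so the $j^{th}$ smallest of these columns is at least $j$. Match the member in that column with the $j^{th}$ slot deleted from cluster $l$. This gives a bijection $\phi:A\cup B\to\{1,\dots,k\}$ with $r(v)\leq\col(\phi(v))$. Thus the left side of (\ref{eq:ranks}) is at most a sum of $k-p$ terms of the list $\col(1),\dots,\col(k)$. The right side is the sum of the $k-p$ largest terms of this list.
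\end{proof}

In the example above, $(s_1,s_2,s_3)=(4,3,1)$ splits the columns into $(1,2,3,4)$, $(5,1,2)$, $(3)$. Once sorted, these blocks dominate the ranks $(1,2,3,4)$, $(1,2,3)$, $(1)$ term by term.

\subsection{Main Theorem: The Capacity Formula}

\begin{theorem}[{\cite[Theorem 1]{sohn}}]\label{thm:main}
For $\beta_I\geq\beta_c$, the clustered DSS of Section III has capacity
\begin{equation}\label{eq:capacity}
\mathcal{C}(\alpha,\gamma_I,\gamma_c)=\sum_{i=1}^{n_I}\sum_{j=1}^{g(i)}\min\{\alpha,\,x(i)\gamma_I+y(i,j)\gamma_c\},
\end{equation}
where
\begin{align*}
x(i)&=\frac{n_I-i}{n_I-1},\\
y(i,j)&=\frac{n-(n_I-i)-\sum_{m=1}^{i-1}g(m)-j}{n-n_I},\\
g(i)&=\begin{cases}
\lfloor k/n_I\rfloor+1, & i\leq (k \bmod n_I),\\
\lfloor k/n_I\rfloor, & \text{otherwise}.
\end{cases}
\end{align*}
The term $x(i)\gamma_I$ is read as $0$ if $n_I=1$, and $y(i,j)\gamma_c$ is read as $0$ if $L=1$.
\end{theorem}

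\begin{proof}
Column $i$ contains exactly $g(i)$ of the slots $1,\dots,k$. Hence, as $(i,j)$ runs through the double sum, $t=\sum_{m<i}g(m)+j$ runs through $1,\dots,k$, with $h_t=i$ and
\begin{align*}
\omega_t&=(n_I-i)\beta_I+\bigl(n-(n_I-i)-t\bigr)\beta_c\\
&=x(i)\gamma_I+y(i,j)\gamma_c .
\end{align*}
So the right side of (\ref{eq:capacity}) is $T\triangleq\sum_{t=1}^{k}\min\{\alpha,\omega_t\}$.

\textit{Every cut has value at least $T$.} Let $C$ be a cut of finite value in any information flow graph. Let $A$ be the set of slots in which some node has its storage edge in $C$, and put $p=|A|$. The storage edges of $C$ contribute at least $p\alpha$. If $p\geq k$, then $\val(C)\geq k\alpha\geq T$. Otherwise, choose a set $B$ of $k-p$ contacted slots outside $A$. For each $\{u,v\}\in P(A,B)$, Lemma~\ref{lem:pair} gives a repair edge of capacity $\beta(u,v)$ in $C$, and different pairs give different edges. Therefore
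\begin{equation}\label{eq:lower}
\val(C)\geq p\alpha+\sum_{\{u,v\}\in P(A,B)}\beta(u,v).
\end{equation}
By Lemma~\ref{lem:count}, this is at least $p\alpha+\sum_{t=p+1}^{k}\omega_t\geq T$.

\textit{Some cut has value $T$.} Let the nodes in slots $v_1,\dots,v_k$ of Definition~\ref{def:weights} fail in this order, and let $\mathrm{DC}$ contact the $k$ newcomers. The initial nodes which help the $t^{th}$ newcomer are those in the $n-t$ slots other than $v_1,\dots,v_t$. Within its own cluster, these are the $n_I-h_t$ slots to the right of $v_t$, since the slots to its left occur earlier in the list. So the edges from initial nodes to this newcomer have total capacity $\omega_t$. For each $t$, put these edges into $C$ if $\omega_t\leq\alpha$, and otherwise put the storage edge of the $t^{th}$ newcomer into $C$. Then $\val(C)=T$. Every path from $\mathrm{S}$ to $\mathrm{DC}$ enters its first newcomer from an initial node and then uses the storage edge of that newcomer. One of these two edges is in $C$, so $C$ is a cut.
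\end{proof}

\section{Discussion on the Repair Bandwidths}

This section records which properties of $\beta(u,v)$ the proof uses. It is not needed for Theorem~\ref{thm:main}.

\subsection{Symmetric Bandwidths}

The bound (\ref{eq:lower}) uses only $\beta(u,v)=\beta(v,u)$, and it is tight without any cluster structure.

\begin{corollary}\label{cor:symmetric}
In the model of Section III, with all $n-1$ surviving nodes helping in each repair, let $\beta(u,v)$ be any nonnegative symmetric function. Then the capacity is
\begin{equation*}
\min_{A,B}\Bigl\{|A|\alpha+\sum_{\{u,v\}\in P(A,B)}\beta(u,v)\Bigr\},
\end{equation*}
where $A,B$ range over disjoint sets of slots with $|A|+|B|=k$.
\end{corollary}

\begin{proof}
The lower bound is (\ref{eq:lower}) when $p<k$. When $p\geq k$, the cut has value at least $k\alpha$, which is the term with $B=\emptyset$. Conversely, given $A$ and $B$, let the slots of $A$ and then those of $B$ fail once each, and contact the $k$ newcomers. Take the storage edges of the newcomers in $A$, and the edges from initial nodes to the newcomers in $B$. These form a cut, as at the end of the proof of Theorem~\ref{thm:main}. Its repair edges correspond one-to-one to the pairs of $P(A,B)$.
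\end{proof}

\subsection{The Condition $\beta_I\geq\beta_c$}

This condition enters only in Lemma~\ref{lem:count}, where (\ref{eq:ranks}) is multiplied by $\beta_I-\beta_c$. It cannot be dropped. For $n=4$, $k=L=2$, $\alpha=2$, $\beta_I=0$ and $\beta_c=1$, the right side of (\ref{eq:capacity}) is $4$. However, Corollary~\ref{cor:symmetric}, with $A=\emptyset$ and one slot of each cluster in $B$, shows that the capacity is at most $3$.

\section{Conclusion}

This paper gave a short proof of the capacity formula of \cite{sohn} for equal clusters, $n-1$ helpers and $\beta_I\geq\beta_c$. A cut pays $\alpha$ for each slot in which it contains a storage edge, and it pays for a repair edge between each pair of the remaining slots which includes a contacted one. Since this holds for every failure history, the optimization over orderings and selections of nodes is replaced by a single count of pairs.

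\end{document}
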